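# Tight Sample Complexity of Optimal Auctions Under Targeted Sampling via Extreme Order Statistics and Shape Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who learns a single-item auction for $n\ge2$ bidders from *targeted samples*. She names a quantile interval of length at least $\Delta$ and sees one value drawn from a bidder's distribution restricted to that interval. Hu, Huang, Shen and Wang (2021) introduced this model and gave upper bounds. We determine its sample complexity up to logarithmic factors, for bounded and regular values at every $\Delta\in[0,1]$ and for $\alpha$-strongly regular values at every $\Delta\le1/2$.

For $\Delta\le 1/2$, the number of samples per bidder needed to lose at most $\varepsilon$ is
$$\tilde\Theta\big(\varepsilon^{-1}+(\sqrt{n\Delta}+n\Delta)\,\varepsilon^{-3/2}\big)\quad\text{and}\quad\tilde\Theta\big(\varepsilon^{-1/2}+n\Delta\,\varepsilon^{-3/2}(\alpha+\varepsilon)^{-1/2}\big)$$
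for values in $[0,1]$ and for $\alpha$-strongly regular values, respectively. Even a constant amount of targeting therefore changes the exponent of $1/\varepsilon$. For regular bidders, every fixed $\Delta<1$ lowers it from $3$ to $2$. For bounded values, a fixed $\Delta>0$ lowers it from $2$ to $3/2$ if and only if $\Delta\le1/2$.

## 1 Introduction

A revenue-optimal auction depends on the bidders' value distributions, which the seller has to learn from data. The standard model gives her independent samples (Cole and Roughgarden, 2014). Many of these are of little use, since in a large market a typical bidder wins only when her value is unusually high. A seller who can direct data collection, for instance towards the top part of a customer population, should need fewer observations.

The targeted sampling model of Hu et al. (2021) measures this ability by the length $\Delta$ of the shortest quantile interval from which the seller may sample. At $\Delta=1$ she receives ordinary samples. At $\Delta=0$ she can ask for the value at any exact quantile. The basic question is how many samples are necessary and sufficient as $\Delta$ varies.

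We answer it with (i) an adaptive learning algorithm for each of the standard families of distributions, (ii) matching lower bounds against all adaptive learners, and (iii) the corresponding optimal rate for estimating a distribution function. One range is left undetermined: strongly regular bidders with $\alpha>0$ when $\Delta>1/2$.

**The Role of Endpoints and Shape Constraints.** A targeted sample is informative about the endpoints of its interval. The largest of $N$ values drawn from quantiles $[q,q+\Delta]$ has quantile within about $\Delta/N$ of $q$, whereas an interior order statistic is accurate only to $\Delta/\sqrt N$. The seller can thus buy a few very accurate anchors. The cost of learning depends on how she fills the gaps between them. Without further assumptions, she counts ordinary samples from the nearest anchor. For regular distributions the revenue curve is concave, so she can interpolate and place anchors only where the curve bends.

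## 2 Related Literature and Contributions

**Learning Auctions from Samples.** Following Cole and Roughgarden (2014), Devanur et al. (2016) and Huang et al. (2018), Guo et al. (2019) settled the case $\Delta=1$ for bounded and regular values. The complexity is $\tilde\Theta(n\varepsilon^{-2})$ on $[0,1]$, $\tilde\Theta(nH\varepsilon^{-2})$ on $[1,H]$, and $\tilde\Theta(n\varepsilon^{-3})$ for regular values. Like them, we run Myerson's auction for a stochastically dominated estimate. Our lower bounds also borrow their arrangement of one known bidder and many rarely competitive ones, which builds on Cole and Roughgarden (2014).

**Queries and Targeted Samples.** Chen et al. (2018) studied exact quantile queries. The closest work is Hu et al. (2021). They show that $\tilde O(1/\varepsilon)$ samples per bidder suffice on $[0,1]$ when $\Delta$ is small enough. They also give upper bounds for all $\Delta<1$, which improve on ordinary sampling when $\Delta=o(1)$. To our knowledge, neither matching bounds for intermediate $\Delta$ nor a better exponent at constant $\Delta$ were known. Pricing queries, which reveal only a purchase decision, form a different model (Paes Leme et al., 2023; Tang et al., 2026; Jin et al., 2026).

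**Shape Constraints and Endpoint Estimation.** Cole and Roughgarden (2014) introduced $\alpha$-strong regularity. It interpolates between regularity ($\alpha=0$) and a monotone hazard rate, or MHR ($\alpha=1$). Such conditions are generalized concavity constraints on the survival function (Ewerhart, 2013). Sandwich algorithms approximate a concave function from $O(\varepsilon^{-1/2})$ evaluations (Rote, 1992). We use a variant with horizontal errors in both its input and its guarantee. The rate $1/N$ for an endpoint is classical (Ibragimov and Has'minskii, 1981).

### 2.1 Summary of Key Contributions

**Matching upper and lower bounds.** Theorem 5.4 gives the joint dependence on $n,\varepsilon,\Delta,H$ and $\alpha$. The table lists special cases up to logarithmic factors. Its last column recovers the bounds of Guo et al. (2019).

| Values | $\Delta=0$ | $\Delta=1/2$ | fixed $\Delta\in(1/2,1)$ | $\Delta=1$ |
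|---|---|---|---|---|
| $[0,1]$ | $\varepsilon^{-1}$ | $n\varepsilon^{-3/2}$ | $n\varepsilon^{-3/2}+\varepsilon^{-2}$ | $n\varepsilon^{-2}$ |
| $[1,H]$ | $\varepsilon^{-1}$ | $nH\varepsilon^{-3/2}$ | $nH\varepsilon^{-3/2}+\varepsilon^{-2}$ | $nH\varepsilon^{-2}$ |
| regular | $\varepsilon^{-1/2}$ | $n\varepsilon^{-2}$ | $n\varepsilon^{-2}$ | $n\varepsilon^{-3}$ |
| MHR | $\varepsilon^{-1/2}$ | $n\varepsilon^{-3/2}$ | not determined here | not determined here |

**Distribution estimation beyond the square-root rate.** For fixed $\Delta\in(0,1/2]$, the optimal uniform error for an arbitrary distribution function from $m$ targeted samples is $\tilde\Theta(m^{-2/3})$. For fixed $\Delta>1/2$ it is $\tilde\Theta(m^{-1/2})$ (Corollary 5.5).

**General Notation.** The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants. A tilde hides powers of $\log(nH/\varepsilon)$, with $H=1$ when the class has no parameter $H$. Derivatives of concave functions are right derivatives.

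## 3 Problem Formulation

Bidder $i$ has value $v_i(Q_i)$. The quantiles $Q_i$ are independent and uniform on $(0,1]$, and $v_i:(0,1]\to[0,\infty)$ is nonincreasing and left-continuous. We set $v_i(q)=0$ for $q>1$ and drop $i$ when discussing one bidder.

Write $S(p)=\Pr(v(Q)\ge p)$. For $q\in(0,1]$, we have $v(q)\ge p$ if and only if $q\le S(p)$. The revenue curve is $R(q)=qv(q)$, with $R(0)=0$.

**Targeted Samples.** The learner chooses a bidder $i$ and an interval $[a,b]\subseteq[0,1]$ with $b>0$ and $b-a\ge\Delta$. She observes $v_i(Q)$ for a fresh, unobserved $Q$ uniform on $[a,b]$. Her choices may be randomized and adaptive, and she takes at most $m$ samples from each bidder.

She then outputs a *truthful* auction, meaning one that is dominant-strategy incentive compatible and individually rational. Let $\mathrm{Rev}$ be its expected revenue and $\mathrm{OPT}$ the supremum over truthful auctions.

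### 3.1 Main Assumptions

All bidders belong to one of the following classes, which the learner knows.

- $\mathcal B$: values lie in $[0,1]$. Success means $\mathrm{Rev}\ge\mathrm{OPT}-\varepsilon$.
- $\mathcal B_H$, for $H\ge2$: values lie in $[1,H]$. Success means $\mathrm{Rev}\ge(1-\varepsilon)\mathrm{OPT}$.
- $\mathcal R_\alpha$, for $\alpha\in[0,1]$: $R$ is concave on $(0,1]$ and $R'-\alpha v$ is nonincreasing. Success means $\mathrm{Rev}\ge(1-\varepsilon)\mathrm{OPT}$.

Since $R'$ is the virtual value, the last condition says that the virtual value has slope at least $\alpha$ as a function of the value. The *sample complexity* is the least $m$ for which some learner succeeds with probability at least $2/3$ on every instance.

### 3.2 From Certified Prices to Revenue

Let $\bar R$ be the least concave nondecreasing majorant of $R$ on $(0,1]$. Put $r=\bar R(0+)$ and $\Phi=\bar R'(Q)\ge0$. The best profit from one bidder at production cost $t\ge0$ is
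$$\Pi(t)=\sup_{0<q\le1}\{R(q)-tq\}=r+\mathbb E(\Phi-t)_+ .$$
Define $V=\sum_i r_i+\mathbb E\max_i\Phi_i$. We use Myerson's theorem in quantile form.

**Fact 3.1** (Myerson, 1981). *Fix a truthful auction and the other bids, and let $y(q)$ be the winning probability of bidder $i$ at quantile $q$. There is a random cutoff $\hat Q\in[0,1]$ with $\Pr(\hat Q\ge q)=y(q)$ for almost every $q$. Her expected payment is at most*
$$\mathbb E R_i(\hat Q)\le r_i+\mathbb E[\Phi_i\,y(Q_i)].$$
*Hence $\mathrm{OPT}\le V$. Equality holds when all $r_i=0$, in particular for bounded values.*

A *certificate* is a pair $(q,w)$ with $q\in(0,1]$ and $0\le w\le v(q)$. A finite set of certificates defines
$$\hat v(q)=\max\{w:(q',w)\text{ is in the set and }q'\ge q\},$$
where an empty maximum is $0$. Then $\hat v\le v$. We write $\hat S$ and $\hat\Pi$ for the functions associated with $\hat v$.

**Fact 3.2** (Devanur et al., 2016; see Guo et al., 2019, Lemma 2). *Suppose $\hat v_i\le v_i$ for all $i$. Run Myerson's auction for $(\hat v_i)$, rounding bids down to their supports and breaking ties in a fixed order. Its revenue under $(v_i)$ is at least the optimal revenue under $(\hat v_i)$.*

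The next lemma reduces the problem to one bidder at a time. It is proved in Appendix A.

**Lemma 3.3.** *Let $\varepsilon\in(0,1)$ and $W\ge0$. Suppose that the certificates of each bidder satisfy*
$$\hat\Pi(t)\ge\sup_{0<q\le1}\{(1-\varepsilon)R(q)-tq\}-\frac{\varepsilon}{n}(t+W)\quad\text{for all }t\ge0.\tag{1}$$
*Then the auction in Fact 3.2 has $\mathrm{Rev}\ge(1-2\varepsilon)V-\varepsilon W$.*

## 4 Proposed Algorithm

The algorithm collects certificates for each bidder separately and outputs the auction in Fact 3.2. It uses Routine A for $\mathcal B$ and $\mathcal B_H$, and Routine B for $\mathcal R_\alpha$.

Assume that $1/\varepsilon$ is a sufficiently large power of two. Let $\delta\le1/3$ be the failure probability and $L=C\log(nH/(\varepsilon\delta))$. Set
$$\tau=\begin{cases}1/n&\text{for }\mathcal B,\\ 1/(nH)&\text{for }\mathcal B_H,\\ (\alpha+\varepsilon)/n&\text{for }\mathcal R_\alpha,\end{cases}\qquad \Gamma=\frac{(2\Delta-1)_+}{(1-\Delta+\tau)\,\varepsilon^2}.$$

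**Probes.** A probe at $q\in(0,1]$ with tolerance $\eta\in(0,1/2]$ is *correct* if its answer $w$ satisfies $v(q+\eta)\le w\le v(q)$. Put $\Delta'=\max(\Delta,\eta)$ and use the first applicable rule.

1. If $q+\eta>1$, return $0$.
2. If $q\le1-\Delta'$, return the largest of $\lceil L\Delta'/\eta\rceil$ samples from $[q,q+\Delta']$.
3. If $q+\eta\ge\Delta'$, return the smallest of $\lceil L\Delta'/\eta\rceil$ samples from $[q+\eta-\Delta',q+\eta]$.
4. Otherwise $\Delta>1/2$ and $[q,q+\eta]\subset(1-\Delta,\Delta)$. All such probes of a bidder share one batch of $M_0=\lceil CL\Gamma\rceil$ samples from $[1-\Delta,1]$. Return its $\lceil M_0(q+\eta/2-1+\Delta)/\Delta\rceil$-th largest value.

Answers are stored, so no probe is repeated.

**Routine A (anchor, then count).** For $B=1,\frac12,\frac14,\dots$, down to the first value that is at most $\tau$, do the following.

1. Put $\eta=\varepsilon B$, $q_k=k\eta$, $D=\Delta/B$ and $\gamma=\max\{1,\lceil\sqrt{\min(D,1)/\varepsilon}\,\rceil\}$. Let $w_k$ denote the answer to the probe $(q_k,\eta)$, obtained only when needed.
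2. Let $J=[0,\min\{1,\max(\Delta,2B)\}]$. Draw $M=\lceil7L\gamma|J|/\eta\rceil$ *counting samples* from $J$, and put $\lambda=M\eta/|J|$.
3. Divide $\{1,\dots,1/\varepsilon\}$ into consecutive groups of size $\gamma$, the last possibly smaller. In each group, let $w$ be the answer at its first index. Find by binary search the last index $k^*$ of the group with $w_{k^*}=w$.
4. For $k\le k^*$ in the group, put $u_k=w$. For $k>k^*$, let $u_k$ be the $\lceil\lambda(k-k^*+1)\rceil$-th largest of the counting samples strictly below $w$, or $0$ if there are too few. Record all pairs $(q_k,u_k)$.

The binary search moves the anchor to the end of any atom that contains it.

**Refine$(N,\rho)$.** This subroutine reads some of the numbers $g_0,\dots,g_{N+1}\ge0$, where $N\ge4$ is a power of two. It first reads $g_0$ and $g_N$, and stops if $\rho\ge1/8$. Otherwise it processes $[0,N]$. To *process* an interval $[a,b]$ with midpoint $o$:

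1. Read $g_{b+1}$. If $b-a<8$, return.
2. Read $g_o$. Let $\Lambda$ be the line through $(a,g_a)$ and $(b,g_b)$.
3. If $(1-2\rho)g_o>\Lambda(o+2)$, *split* the interval and process $[a,o]$ and $[o,b]$.

**Routine B (anchor, then interpolate).** Record $(q_k,w_k)$ for every probe made below.

1. *High values.* For each $X\in\{\frac12,\frac14,\dots\}$ with $X\ge\varepsilon/n$, let $N\ge4$ be the least power of two with $h:=X/N\le\varepsilon(X+1/n)$. Put
$$x_k=X+kh,\qquad q_k=\frac{x_k}{1+x_k},\qquad \eta=\varepsilon(X+\alpha/n),\qquad\rho=9\eta/X.$$
Run Refine$(N,\rho)$ on $g_k=x_kw_k$, where $w_k$ answers the probe $(q_k,\eta)$.
2. *Low values.* Put $y_k=(k+3)\varepsilon$ and $q_k=1/(1+y_k)$. Run Refine$(1/\varepsilon,\varepsilon)$ on $g_k=w_k$, where $w_k$ answers the probe $(q_k,\varepsilon/9)$.

## 5 Sample Complexity Analysis

We first state what the routines learn, and then give the matching bounds.

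### 5.1 Estimation of the Value Distributions

Define
$$m^*=\begin{cases}\varepsilon^{-1}+\big(\sqrt{\Delta/\tau}+\Delta/\tau\big)\,\varepsilon^{-3/2}&\text{for }\mathcal B\text{ and }\mathcal B_H,\\[2pt] \varepsilon^{-1/2}+n\Delta\,\varepsilon^{-3/2}(\alpha+\varepsilon)^{-1/2}&\text{for }\mathcal R_\alpha.\end{cases}$$

**Lemma 5.1.** *With probability at least $1-\delta/2$, every probe that the algorithm could make is correct. Apart from the shared batch, a probe uses $O(L(1+\Delta/\eta))$ samples.*

**Proposition 5.2.** *Routine A uses $O(L^3(m^*+\Gamma))$ samples per bidder. With probability at least $1-\delta$, all recorded pairs are certificates and, for every bidder and every price $p$,*
$$S(p)-10\varepsilon\,(S(p)+\tau)\le\hat S(p)\le S(p).$$
*This requires no assumption on the distributions.*

**Proposition 5.3.** *For bidders in $\mathcal R_\alpha$, the following holds with probability at least $1-\delta$. Routine B uses $O(L^3(m^*+\Gamma))$ samples per bidder, all recorded pairs are certificates, and (1) holds with $W=V$ and with $C\varepsilon$ in place of $\varepsilon$.*

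The proofs are in Appendices B, C and D.

### 5.2 Matching Upper and Lower Bounds

**Theorem 5.4.** *There is an absolute constant $c>0$ such that the following hold for all $n\ge2$, $\Delta\in[0,1]$ and $0<\varepsilon\le c$.*

1. ***Upper bound.*** *For each class, $O(L^3(m^*+\Gamma))$ samples per bidder suffice for success with probability $1-\delta$.*
2. ***Lower bound for bounded values.*** *The sample complexity of $\mathcal B$ and of $\mathcal B_H$ is at least $c(m^*+\Gamma)$.*
3. ***Lower bound under shape constraints.*** *If $\varepsilon\le c/\log n$, the sample complexity of $\mathcal R_\alpha$ is at least $c\,m^*/(\log n)^{3/2}$. For $\alpha=0$ it is also at least $c\,\Gamma$.*

Since $\Gamma=0$ for $\Delta\le1/2$, the bounds match up to logarithms for every class in that range. For $\mathcal B$, $\mathcal B_H$ and $\mathcal R_0$ they match at every $\Delta$. The proof is in Appendix E.

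**Corollary 5.5.** *Estimating an arbitrary distribution function on $[0,\infty)$ to uniform error $\varepsilon\le c$, with probability $2/3$, takes*
$$\tilde\Theta\big(\varepsilon^{-1}+\sqrt\Delta\,\varepsilon^{-3/2}+(2\Delta-1)_+\,\varepsilon^{-2}\big)$$
*targeted samples.*

**Remark 5.6** (The threshold $1/2$). Every quantile is an endpoint of some admissible interval exactly when $\Delta\le1/2$. For larger $\Delta$, the quantiles in $(1-\Delta,\Delta)$ cannot be anchored, and $\Gamma$ is the cost of estimating them by counting.

**Remark 5.7** (How much targeting is enough). Up to logarithms, targeted samples are as good as exact quantile queries precisely when $\Delta\lesssim\varepsilon/n$ for $\mathcal B$ and for MHR values. The threshold is $\varepsilon/(nH)$ for $\mathcal B_H$ and $\varepsilon^{3/2}/n$ for regular values.

## 6 Future Research Directions

For $\alpha>0$ and $\Delta>1/2$, our upper bound contains $\Gamma$ and our lower bound does not, so we do not determine that case. We have not optimized the logarithmic factors. Both routines are adaptive, and it would be useful to know the complexity when all intervals must be chosen in advance. Finally, the fast rates use the exactness of the endpoints. A model with noisy targeting should interpolate between these rates and those of ordinary stratified sampling.

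# Appendix

## A Proof of Lemma 3.3

For any profile of distributions, put $T_i=\max_{j\ne i}\Phi_j$. By independence,
$$V=\sum_{j\ne i}r_j+\mathbb E\,[T_i+\Pi_i(T_i)].$$
Thus $V$ is monotone in each function $\Pi_i$, and $\mathbb ET_i\le V$.

The profile $((1-\varepsilon)v_i)_i$ has value $(1-\varepsilon)V$. Replace its coordinates by $\hat v_i$, one at a time. Every intermediate profile is dominated by the true one, so it has $\mathbb ET_i\le V$. By (1), each replacement loses at most $\varepsilon(V+W)/n$. The final profile therefore has value at least $(1-2\varepsilon)V-\varepsilon W$. It has finite support, and Facts 3.1 and 3.2 finish the proof. ∎

## B Proof of Lemma 5.1

The possible probes form a deterministic set of size $O(\varepsilon^{-1}\log(nH/\varepsilon))$ per bidder. We may imagine all their samples drawn in advance. By a union bound, it suffices to show that each is incorrect with probability at most $2e^{-L}$.

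Rule 1 is always correct. Rules 2 and 3 are correct whenever some sampled quantile falls in $[q,q+\eta]$. This fails with probability at most $(1-\eta/\Delta')^{L\Delta'/\eta}\le e^{-L}$.

For rule 4, put $x=q-1+\Delta$. The numbers of sampled quantiles in $[1-\Delta,q]$ and $[1-\Delta,q+\eta]$ are binomial, with means $M_0x/\Delta$ and $M_0(x+\eta)/\Delta$. The answer is correct if both deviate from their means by less than $M_0\eta/(2\Delta)$. By Bernstein's inequality, the failure probability is at most $2\exp(-cM_0\eta^2/(x+\eta))$.

Every probe of either routine has $\eta\ge\varepsilon(q+\tau)/18$. In rule 4 we also have $q>1-\Delta$ and $x+\eta\le\min(2\Delta-1,q+\eta)$. There are two cases.

- If $\Delta\le3/4$, then $q\ge1/4$, so $(x+\eta)/\eta^2\lesssim(2\Delta-1)/\varepsilon^2\lesssim\Gamma$.
- If $\Delta>3/4$, then $(x+\eta)/\eta^2\lesssim1/(\varepsilon^2(q+\tau))\lesssim\Gamma$.

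The choice of $M_0$ gives the required probability. The sample count follows from rules 2 and 3. ∎

## C Proof of Proposition 5.2

Condition on the answers to all possible probes, and assume they are correct. The counting samples are independent of these answers. Fix $B$. We claim that, with high probability,
$$v(q_{k+4})\le u_k\le v(q_k)\qquad\text{for }1\le k\le1/\varepsilon.\tag{2}$$

**Anchors.** We have $w_k\ge v(q_{k+1})\ge w_{k+1}$, so the binary search is valid. For $k\le k^*$ in a group, $u_k=w_k$ and (2) holds. If $k^*$ is not the last index of its group, then
$$v(q_{k^*})\ge w>w_{k^*+1}\ge v(q_{k^*+2}).$$
Hence $s:=S(w)$ lies in $[q_{k^*},q_{k^*+2}]$. A counting sample has value below $w$ exactly when its quantile exceeds $s$.

**Counting.** Let $k>k^*$ be in the group, and put $j=k-k^*\le\gamma$. The number of counting quantiles in $(s,s+j\eta]$ has mean at most $\lambda j$. Also $s+(j+2)\eta\le q_{k+4}\le2B$. So if $s+(j+2)\eta\le1$, the interval $(s,s+(j+2)\eta]$ lies in $J$ and its count has mean $\lambda(j+2)$.

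Both means are at most $3\lambda\gamma$. By Bernstein's inequality, except with probability $2e^{-\lambda/(7\gamma)}\le2e^{-L}$, the first count is less than $\lambda(j+1)$ and the second, when applicable, is at least $\lambda(j+1)$.

The first bound shows that the selected sample, if it exists, has quantile greater than $s+j\eta\ge q_k$. Thus $u_k\le v(q_k)$. The second shows that it exists and has quantile at most $q_{k+4}$. When the second bound is not applicable, $q_{k+4}>1$ and $v(q_{k+4})=0$. A union bound now proves (2) for all $k$, all $B$ and all bidders, with probability at least $1-\delta/2$.

**Accuracy.** By (2), the recorded pairs are certificates, so $\hat S\le S$. Let $q=S(p)>0$ and take the smallest $B\ge q$ used by the routine. Then $B\le\max(2q,\tau)$. If $q\ge5\eta$, take the largest $k$ with $q_{k+4}\le q$. Then $u_k\ge v(q)\ge p$, so
$$\hat S(p)\ge q_k\ge q-5\eta\ge q-10\varepsilon(q+\tau).$$
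If $q<5\eta$, the last expression is negative and the bound is trivial.

**Cost.** For one value of $B$ there are $O(1/(\varepsilon\gamma))$ groups. Each makes $O(L)$ probes of cost $O(L(1+D/\varepsilon))$. Together with the counting samples, the cost is
$$O\Big(L^2\,\frac{1+D/\varepsilon}{\varepsilon\gamma}+L\,\frac{\gamma(1+D)}{\varepsilon}\Big)=O\Big(L^2\big[\varepsilon^{-1}+(\sqrt D+D)\varepsilon^{-3/2}\big]\Big).$$
Here we used $\gamma=1$ for $D\le\varepsilon$, $\gamma\asymp\sqrt{D/\varepsilon}$ for $\varepsilon<D\le1$, and $\gamma\asymp\varepsilon^{-1/2}$ for $D>1$. There are $O(L)$ values of $B$, each with $D\le2\Delta/\tau$. Adding the shared batch completes the proof. ∎

## D Proof of Proposition 5.3

### D.1 Approximation with Horizontal Errors

**Lemma D.1.** *Let $G$ be nonnegative, nondecreasing and concave on $[-2,N+1]$. Suppose that $g_k\ge0$ and $(1-\rho)G(k-1)\le g_k\le G(k)$ for $0\le k\le N+1$. Then Refine$(N,\rho)$ reads $O(\sqrt{N\log(2+N/\rho)})$ numbers. Moreover, for each $x\in[0,N]$, the convex hull of the points $(k,g_k)$ that it reads contains a point $(x',z)$ with*
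$$x'\le x+9,\qquad z\ge G(x)-8\rho\,G(N).$$

*Proof.* If $\rho\ge1/8$, take $x'=x$ and use $z\ge0$. Assume now that $\rho<1/8$.

*Number of splits.* Suppose that $[a,b]$ is split, and write its length as $\ell=2y\ge8$. Put
$$\bar G=\frac{y-2}{2y}\,G(a-1)+\frac{y+2}{2y}\,G(b-1).$$
The splitting rule gives $(1-2\rho)G(o)>(1-\rho)\bar G$, and hence $\bar G<(1-\rho)G(o)$. Consider the secant slopes
$$s^+=\frac{G(o)-G(a-1)}{y+1},\qquad s^-=\frac{G(b-1)-G(o)}{y-1}.$$
The inequality $\bar G<G(o)$ reads $(y^2-y-2)s^+>(y^2+y-2)s^-$. Therefore $s^+>(1+4/\ell)s^-$.

Since $G(a-1)\le\bar G<(1-\rho)G(o)$, we also have $s^+>\rho G(-1)/N$. Concavity and $G(-2)\ge0$ give $s^+\le G(-1)$.

List the split intervals of length $\ell$ from left to right. By concavity, the slope $s^+$ of each is at most the slope $s^-$ of the previous one. So $s^+$ falls by a factor of at least $1+4/\ell$ at each step, within a total range of $N/\rho$. The number of such intervals is therefore at most $\min\{N/\ell,\ 1+\ell\log(N/\rho)\}$. Summing over dyadic $\ell$ gives $O(\sqrt{N\log(N/\rho)})$ splits. Each split creates two intervals, and processing an interval reads at most two numbers.

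*Accuracy.* Let $[a,b]\ni x$ be an interval that is processed but not split. If $x+8>b$, use $(b+1,g_{b+1})$, since $g_{b+1}\ge(1-\rho)G(x)$.

Otherwise $\ell=b-a\ge8$ and
$$\Lambda(o+2)\ge(1-2\rho)g_o\ge(1-3\rho)G(o-1).$$
Let $s$ be the slope of $\Lambda$. The function $G-\Lambda$ is concave and nonnegative on $[a,b]$, and its value at $o-1$ is at most $3s+3\rho G(N)$. Consequently,
$$(G-\Lambda)(x)\le\frac{\ell}{\ell/2-1}\,(G-\Lambda)(o-1)\le8s+8\rho G(N).$$
Thus $\Lambda(x+8)\ge G(x)-8\rho G(N)$, and $(x+8,\Lambda(x+8))$ is the required point. ∎

### D.2 Application to Revenue Curves

Assume that all probes are correct, so that all recorded pairs are certificates. Define
$$G_1(x)=(1+x)R\Big(\frac{x}{1+x}\Big)=x\,v\Big(\frac x{1+x}\Big),\qquad G_2(y)=(1+y)R\Big(\frac1{1+y}\Big)=v\Big(\frac1{1+y}\Big).$$
Both are concave on $(0,\infty)$, because they are restrictions of the perspective of $R$ to lines. A nonnegative concave function on $(0,\infty)$ is nondecreasing.

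Fix $t\ge0$. In proving (3) and (4) below, we may assume $tq\le R(q)$ and $\hat\Pi(t)\le R(q)$, since both inequalities are otherwise trivial.

**High values.** In step 1 of Routine B, $x_k\le9/8$ and $\eta\le\varepsilon$, so $q_k+\eta\le2/3$. Hence $x_k^+:=(q_k+\eta)/(1-q_k-\eta)$ is at most $x_k+9\eta$. It follows that
$$G_1(x_k)\ge g_k\ge\frac{x_k}{x_k^+}\,G_1(x_k^+)\ge(1-\rho)G_1(x_k).$$
Since $X-2h>0$, Lemma D.1 applies to $k\mapsto G_1(X+kh)$.

Let $q\le1/2$ and $x=q/(1-q)$. If $x\in[X,2X]$ for some $X$ used by the routine, apply the lemma and note that $G_1(2X)\le2G_1(x)$. Otherwise $x$ is below the smallest $X$, which is less than $2\varepsilon/n$, and we use the point $(X,g_0)$. In both cases $q\le2X$, and we obtain a point $(x',z)$ in the convex hull of the points $(x_k,g_k)$ that were read, with
$$x'\le x+\xi,\qquad z\ge(1-16\rho)G_1(x),\qquad\text{where }\xi=18\varepsilon(q+1/n).$$

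Each certificate satisfies $q_k(w_k-t)\le\hat\Pi(t)$, that is, $g_k-tx_k\le(1+x_k)\hat\Pi(t)$. This inequality is affine in $(x_k,g_k)$, so it also holds at $(x',z)$. Dividing by $1+x$ gives
$$\hat\Pi(t)\ge R(q)-tq-16\rho R(q)-\xi\,(t+\hat\Pi(t)).$$
Here $\rho R(q)\le9\varepsilon R(q)+18\varepsilon\alpha v(q)/n$, and $\xi(t+\hat\Pi(t))\le36\varepsilon R(q)+18\varepsilon t/n$. Therefore
$$\hat\Pi(t)\ge(1-180\varepsilon)R(q)-tq-\frac\varepsilon n\big(18t+288\,\alpha v(q)\big)\qquad\text{for }q\le\tfrac12.\tag{3}$$

**Low values.** In step 2, $y_k\le2$, so $q_k+\varepsilon/9\le1/(1+y_k-\varepsilon)$. Thus $G_2(y_k-\varepsilon)\le w_k\le G_2(y_k)$, and Lemma D.1 applies to $k\mapsto G_2((k+3)\varepsilon)$.

Let $q>1/2$ satisfy $R(q)\ge R(1/3)$, and put $y=(1-q)/q$. Applying the lemma at the point $y+3\varepsilon$ gives a hull point $(y',z)$ with
$$y'\le y+12\varepsilon,\qquad z\ge v(q)-8\varepsilon G_2(2)\ge v(q)-24\varepsilon R(q).$$
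The certificates satisfy $w_k-t\le(1+y_k)\hat\Pi(t)$, so $z-t\le(1+y')\hat\Pi(t)$. Multiplying by $q$ gives
$$\hat\Pi(t)\ge(1-36\varepsilon)R(q)-tq.\tag{4}$$

**Conclusion.** Consider the supremum of the concave function $(1-180\varepsilon)R(q)-tq$, where $180\varepsilon\le1/2$. If it is attained at some $q>1/2$, then $R(q)\ge R(1/3)$ and (4) applies.

Otherwise it is attained at some $q\le1/2$ or approached as $q\downarrow0$. In either case it suffices to consider $q\le1/2$ with $R'(q)\le2t$. Concavity and $R(1)\ge0$ give $R'(1/2)\ge-2R(1/2)$. Strong regularity then yields
$$\alpha v(q)\le R'(q)-R'(\tfrac12)+\alpha v(\tfrac12)\le2t+4R(\tfrac12)\le2t+4V.$$
Substituting this in (3) proves (1), with $W=V$ and $C\varepsilon$ in place of $\varepsilon$.

**Cost.** For a given $X$ we have $N\le4\min(1,nX)/\varepsilon$. By Lemmas 5.1 and D.1, the cost for this $X$ is at most
$$CL^{3/2}\sqrt{\frac{\min(1,nX)}{\varepsilon}}\,\Big(1+\frac{n\Delta}{\varepsilon(nX+\alpha)}\Big)\lesssim L^{3/2}m^*,$$
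because $\sqrt{nX}/(nX+\alpha)\le(nX+\alpha)^{-1/2}\le(\varepsilon+\alpha)^{-1/2}$. There are $O(L)$ values of $X$. Step 2 costs $O(L^{3/2}\varepsilon^{-1/2}(1+\Delta/\varepsilon))$. Adding the shared batch completes the proof. ∎

## E Proof of Theorem 5.4

### E.1 The Upper Bound

For bounded values, $\tau v(q)\le1/n$. If $p=v(q)\ge t$, then $S(p)\ge q$, and Proposition 5.2 gives
$$\hat\Pi(t)\ge\hat S(p)(p-t)\ge(1-10\varepsilon)R(q)-tq-10\varepsilon/n.$$
If $v(q)<t$, the last expression is negative. So (1) holds with $W=1$ and $10\varepsilon$ in place of $\varepsilon$. Apply Lemma 3.3, noting that $V\le1$ for $\mathcal B$ and $V\ge1$ for $\mathcal B_H$.

For $\mathcal R_\alpha$, combine Proposition 5.3 with Lemma 3.3, stopping the algorithm if it exceeds its budget. In all cases, dividing $\varepsilon$ by a constant proves part 1.

### E.2 Perturbed Distributions

Fix a nonincreasing, left-continuous price map $p:(0,1]\to[0,\infty)$. Fix also a *window* $(\sigma,\sigma+d)$ with $0<d\le\sigma$ and $\sigma+d\le3/4$. Divide the window into $K$ cells $I_j=(a_j,a_j+\ell)$ of length $\ell=d/K$. For $\omega\in\{0,1\}^K$, put
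$$\chi_j(u)=\zeta\sin^2\!\Big(\frac{\pi(u-a_j)}{\ell}\Big)\mathbf 1\{u\in I_j\},\qquad F_\omega(u)=u+\sum_j\omega_j\chi_j(u).$$
We require $\kappa:=\pi\zeta/\ell\le1/2$. Then $F_\omega$ is a distribution function on $[0,1]$, satisfies $|F_\omega'-1|\le\kappa$, and maps each cell onto itself.

A *hard bidder* has a label $U\sim F_\omega$ and value $p(U)$. Her quantile function is $p\circ F_\omega^{-1}$. We let the learner observe labels, which can only help her.

An instance contains one known *reference bidder* and $n'=\min(n-1,\lfloor1/\sigma\rfloor)$ hard bidders. Hard bidder $i$ has her own vector $\omega_i$. Any remaining bidders always have the lowest value allowed by the class.

Define $\mathcal I=1$ if $\Delta=0$, and otherwise
$$\mathcal I=\min\Big\{1,\ \kappa^2\min\Big(1,\frac d\Delta\Big)+\frac{2\zeta}\Delta\Big\}.\tag{5}$$
If the window is contained in $[1-\Delta,\Delta]$, omit the term $2\zeta/\Delta$.

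**Lemma E.1.** *Fix any instance and any hard bidder $i$. Let $\mathbb P$ be the law of the learner's transcript, and let $\mathbb P^j$ be its law after flipping the bit $\omega_{ij}$. Then*
$$\frac1K\sum_{j=1}^K\mathrm{TV}(\mathbb P,\mathbb P^j)\le4\sqrt{m\mathcal I/K}.$$

*Proof.* *One sample.* Consider a query $[a,b]$ to bidder $i$. Let $h_j^2$ be one minus the Hellinger affinity between the two laws of its answer. These laws agree outside $I_j$ and give $I_j$ the same mass $\mu_j$. Hence $h_j^2\le\mu_j$ and $\sum_jh_j^2\le1$.

Now let $\Delta>0$, and call the two label distribution functions $F$ and $\tilde F$. Under $F$, the answer has density $F'(u)\mathbf 1\{a\le F(u)\le b\}/(b-a)$, and similarly under $\tilde F$. Since $F',\tilde F'\ge1/2$, we have $(\sqrt{F'}-\sqrt{\tilde F'})^2\le\kappa^2F'$. The common support thus contributes at most $\kappa^2\mu_j$ to $h_j^2$.

If $F(u)\ge a>\tilde F(u)$, then $a\in I_j$ and $F(u)\in[a,a+\zeta]$. The same reasoning applies at $b$ and with $F,\tilde F$ exchanged. So each law puts mass at most $\zeta e_j/\Delta$ outside the support of the other, where $e_j$ counts the endpoints $a,b$ lying in $I_j$. Therefore
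$$h_j^2\le\kappa^2\mu_j+\zeta e_j/\Delta.$$
We have $\sum_j\mu_j\le\min(1,d/\Delta)$ and $\sum_je_j\le2$. If the window lies in $[1-\Delta,\Delta]$, every $e_j$ is zero. In all cases $\sum_jh_j^2\le\mathcal I$.

*Adaptive samples.* We prove the form of Hellinger subadditivity that we need (compare Jayram, 2009; Foster et al., 2021). Fix $j$. Let $h_{j,s}^2$ be the above quantity in round $s$, or zero if another bidder is queried.

Let $\mathcal L_s$ be the density of the absolutely continuous part of $\mathbb P^j$ with respect to $\mathbb P$ after round $s$. Under $\mathbb P$ it is a supermartingale, and
$$\mathbb E[\sqrt{\mathcal L_s}\mid\text{past}]=\sqrt{\mathcal L_{s-1}}\,(1-h_{j,s}^2).$$
Let $\theta$ be the first round with $\mathcal L_s>4$, or the last round if there is none. Then
$$\mathbb E(1-\sqrt{\mathcal L_\theta})^2\le2\big(1-\mathbb E\sqrt{\mathcal L_\theta}\big)=2\,\mathbb E\sum_{s\le\theta}\sqrt{\mathcal L_{s-1}}\,h_{j,s}^2\le4\,\mathbb E\sum_sh_{j,s}^2.$$
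On every path, $(1-\mathcal L_{\rm last})_+\le2|1-\sqrt{\mathcal L_\theta}|$. Since $\mathrm{TV}(\mathbb P,\mathbb P^j)=\mathbb E(1-\mathcal L_{\rm last})_+$, we get $\mathrm{TV}(\mathbb P,\mathbb P^j)^2\le16\,\mathbb E\sum_sh_{j,s}^2$. The sum of the right side over $j$ is at most $16m\mathcal I$. The Cauchy–Schwarz inequality finishes the proof. ∎

Call a hard bidder *low* if her label exceeds $\sigma+d$. Let $T$ be the variable $\Phi$ of the reference bidder.

**Lemma E.2.** *Suppose that all $r_i=0$, and that low bidders and the remaining bidders always have $\Phi\le T$. Every truthful auction determines random cutoffs $\hat U_i\in[0,1]$, whose joint laws with $T$ do not depend on the vectors $\omega$, such that*
$$\mathrm{OPT}-\mathrm{Rev}\ge e^{-4}\sum_{i\text{ hard}}\mathbb E\Big[\Pi_i(T)-F_{\omega_i}(\hat U_i)\big(p(\hat U_i)-T\big)\Big].\tag{6}$$
*The product is read as zero when $\hat U_i=0$. Each bracket is nonnegative.*

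*Proof.* Let $x_i$ be the allocation to bidder $i$, and put $A_i=\mathbb E[x_i\Phi_i-\text{payment}_i\mid Q_{-i}]$. By Fact 3.1, $A_i\ge0$ and
$$\mathrm{OPT}-\mathrm{Rev}=\mathbb E\Big[\max_i\Phi_i-\sum_ix_i\Phi_i\Big]+\sum_i\mathbb EA_i.$$
Let $E_i$ be the event that all hard bidders other than $i$ are low. We claim that
$$\max_i\Phi_i-\sum_ix_i\Phi_i\ge\sum_{i\text{ hard}}\mathbf 1_{E_i}\big[(\Phi_i-T)_+-x_i(\Phi_i-T)\big].$$
This follows from $\sum_ix_i\le1$ in three cases.

- If at least two hard bidders are not low, the right side is zero.
- If only $i$ is not low, the left side is at least $\max(\Phi_i,T)-x_i\Phi_i-(1-x_i)T$, which equals the right side.
- If all are low, the left side is at least $\sum_{i\text{ hard}}x_i(T-\Phi_i)$, which again equals the right side.

Add the terms $\mathbf 1_{E_i}A_i$ and condition on $Q_{-i}$. The contribution of $i$ becomes
$$\mathbb E\big[\mathbf 1_{E_i}\big(\Pi_i(T)-\mathbb E[\text{payment}_i-Tx_i\mid Q_{-i}]\big)\big].$$
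Choose $\hat U_i$ so that, for almost every $u$, $\Pr(\hat U_i\ge u\mid Q_{-i})$ is the winning probability of the bid $p(u)$. Then $F_{\omega_i}(\hat U_i)$ is the cutoff in Fact 3.1. So the inner conditional expectation is at most that of $F_{\omega_i}(\hat U_i)(p(\hat U_i)-T)$.

Finally, $\Pr(E_i)=(1-\sigma-d)^{n'-1}\ge e^{-4}$. Given $E_i$, the other bids have a law that does not depend on the vectors $\omega$. Taking $(T,\hat U_i)$ under this conditional law proves (6). ∎

**The common final step.** In each construction below we choose a prior on instances and a variable $Z\in[0,1]$ with two properties:

- success forces $Z\le0.1$;
- if the average in Lemma E.1 is always at most $1/20$, then $\mathbb EZ\ge0.45$.

A learner that succeeds with probability $2/3$ has $\mathbb EZ\le0.4$. Lemma E.1 then implies
$$m\ge K/(6400\,\mathcal I).\tag{7}$$

### E.3 Bounded Values

It suffices to treat $\mathcal B_H$. Indeed, halving the values of an instance in $\mathcal B_2$ gives an instance in $\mathcal B$ with $\mathrm{OPT}\ge1/2$.

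Let $\sigma\ge\tau=1/(nH)$ and $K\ge2$. The reference bidder has constant value $1$, so $T=1$. Put
$$p(u)=1+(H-1)\min(1,\sigma/u)\,\mathbf 1\{u\le\sigma+d\}.$$
Each hard bidder has exactly one nonzero bit, at an independent uniform position $J_i$.

The profit $F_{\omega_i}(u)(p(u)-1)$ is at most $(H-1)\sigma$ outside $I_{J_i}$. At the midpoint of $I_{J_i}$ it is at least $(H-1)(\sigma+\zeta/2)$. In particular it is maximized inside the window, so low bidders have $\Phi\le1$ and Lemma E.2 applies.

Since $n'\sigma(H-1)\ge1/4$, we have
$$\mathrm{OPT}\le1+\sum_{i\text{ hard}}\Pi_i(1)\le1+2n'\sigma(H-1)\le6n'\sigma(H-1).$$
Let $Z$ be the average over hard bidders of $\Pr(\hat U_i\notin I_{J_i})$, given the auction and the instance. By (6),
$$\frac{\mathrm{OPT}-\mathrm{Rev}}{\mathrm{OPT}}\ge\frac{e^{-4}\zeta}{12\sigma}\,Z.$$
Take $\zeta=120e^4\varepsilon\sigma$. Success then forces $Z\le0.1$.

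For a hard bidder $i$, fix the other positions and apply Lemma E.1 to the instance with $\omega_i=0$. Since the cells are disjoint, $\Pr(\hat U_i\in I_{J_i})\le1/K+1/20\le0.55$. This gives $\mathbb EZ\ge0.45$, so (7) holds. It remains to choose the window and $K$.

**The term $m^*$.** Take $\sigma=d=\tau$ and $D=\Delta/\tau$, so that $\kappa\asymp K\varepsilon$.

If $D\le\varepsilon$, take $K=\lfloor c/\varepsilon\rfloor$. Since $\mathcal I\le1$, we get $m\gtrsim1/\varepsilon\asymp m^*$.

If $D>\varepsilon$, take $K=\lfloor c/\sqrt{\varepsilon\min(D,1)}\rfloor$. Then (5) gives $\mathcal I\lesssim\varepsilon/D$, so
$$m\gtrsim\frac{D}{\varepsilon^{3/2}\sqrt{\min(D,1)}}\asymp m^*.$$
In both cases, a small $c$ ensures $\kappa\le1/2$, and a small $\varepsilon$ ensures $K\ge2$.

**The term $\Gamma$.** If $2\Delta-1\le C\varepsilon$, then $\Gamma\lesssim1/\varepsilon$ and there is nothing more to prove. Otherwise take $K=2$, $\sigma=\max(1-\Delta,\tau)$ and $d=\sigma(2\Delta-1)/2$. The window lies in $[1-\Delta,\Delta]$, and $\kappa\asymp\varepsilon/(2\Delta-1)$ is at most $1/2$. Thus $\mathcal I\lesssim\kappa^2d\asymp\varepsilon^2\sigma/(2\Delta-1)$, which gives $m\gtrsim\Gamma$. This proves part 2.

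### E.4 Strongly Regular Values

Let $d=\sigma\le1/8$. We use two price maps.

- **Pareto:** $p(u)=\beta^{-1}(u/\sigma)^{\beta-1}$, with $0<\beta\le1/2$.
- **Exponential:** $p(u)=\log(1/u)$ for $u\ge2\sigma$, continued by its tangent line for $u<2\sigma$. Here we set $\beta=2$.

On the window, both satisfy
$$-p'\ge\frac1{8\beta\sigma},\qquad \Big|\frac{p''}{p'}\Big|\le\frac2\sigma,\qquad 2+\frac{up''}{p'}=\beta.$$
Take $\zeta=c_0\beta\sigma/K^2$ for a small absolute constant $c_0$. Then $\kappa=\pi c_0\beta/K\le1/2$.

**Membership in the class.** Write $F=F_\omega$. The virtual value at label $u$ is $\phi_\omega=p+p'F/F'$. It is continuous and piecewise smooth, with
$$\frac{\phi_\omega'}{p'}=2+\frac F{F'}\,\frac{p''}{p'}-\frac{FF''}{(F')^2}.$$
On the window, $|F/F'-u|\le Cc_0\beta\sigma$ and $|F''|\le2\pi^2c_0\beta/\sigma$. So $\phi_\omega'/p'\ge\beta/2$ there when $c_0$ is small. Outside the window, this ratio is $\beta$ for the Pareto map, and $1$ or $2$ for the exponential map. Hence the hard bidders belong to $\mathcal R_{\beta/2}$ in both cases. They also have $r_i=0$.

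The values $t_1=\phi_\omega(\sigma)$ and $t_0=\phi_\omega(2\sigma)$ do not depend on $\omega$. For the Pareto map they are $1$ and $2^{\beta-1}$. For the exponential map, $t_1=\log(1/(2\sigma))$ and $t_0=t_1-1>0$.

Let the reference bidder be uniform on $[(t_0+t_1)/2,t_1]$, which is an MHR distribution. Then $T$ is uniform on $[t_0,t_1]$, with density at least $1$, and Lemma E.2 applies. Moreover,
$$\mathrm{OPT}\le1+n'\sigma/\beta\ \ \text{(Pareto)},\qquad\mathrm{OPT}\le1+\log\frac1{2\sigma}\ \ \text{(exponential)}.\tag{8}$$
The first bound uses $\Pi_i(1)\le\sigma/\beta$. The second is an upper bound on all values.

**Revenue loss.** We use the method of Assouad (1983). Let all bits $\omega_{ij}$ be independent and uniform. On $I_j$, write $\phi^0$ and $\phi^1$ for the virtual value when the bit is $0$ and $1$. For $u\in I_j':=a_j+\ell[\frac58,\frac78]$, we have $\chi_j'(u)\le-2\zeta/\ell$. Hence
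$$\phi^0(u)-\phi^1(u)=-p'(u)\,\frac{\chi_j(u)-u\chi_j'(u)}{1+\chi_j'(u)}\ge\frac{2\zeta K}{8\beta\sigma}=\frac{c_0}{4K}=:g.$$
The region
$$\mathcal A_j=\{(u,t):u\in I_j',\ g/3\le t-\phi^1(u)\le2g/3\}$$
has area $\ell g/12$ and lies in $I_j\times[t_0,t_1]$. Let $\hat\omega_{ij}\in[0,1]$ be the average of $\Pr(\hat U_i<u\mid T=t)$ over $\mathcal A_j$. It is a function of the auction alone.

Since $F(u)(p(u)-t)=\int_0^u(\phi_\omega-t)F'$, the bracket in (6) equals
$$\int_0^1|\phi_{\omega_i}(u)-T|\;\big|\mathbf 1\{\phi_{\omega_i}(u)>T\}-\mathbf 1\{u\le\hat U_i\}\big|\;F_{\omega_i}'(u)\,du.$$
On $\mathcal A_j$, the first factor is at least $g/3$, and $\phi_{\omega_i}(u)>t$ exactly when $\omega_{ij}=0$. Also $F'_{\omega_i}\ge1/2$. The expected bracket is therefore at least $(\ell g^2/72)\sum_j|\hat\omega_{ij}-\omega_{ij}|$.

Let $Z$ be the average of $|\hat\omega_{ij}-\omega_{ij}|$ over $i$ and $j$. We have shown that
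$$\mathrm{OPT}-\mathrm{Rev}\ge c\,n'\sigma K^{-2}Z.$$
For two instances differing only in $\omega_{ij}$, the two expectations of $|\hat\omega_{ij}-\omega_{ij}|$ sum to at least $1-\mathrm{TV}$. So an average total variation of at most $1/20$ gives $\mathbb EZ\ge0.475$. Consequently, there is an absolute constant $C_1$ such that (7) holds whenever
$$n'\sigma K^{-2}\ge C_1\varepsilon\,\mathrm{OPT}\quad\text{on every instance of the family}.\tag{9}$$
By (5), $\mathcal I\le\min\{1,C\beta\sigma/(K^2\Delta)\}$. Under (9) we thus have
$$m\gtrsim K+\frac{K^3\Delta}{\beta\sigma}.\tag{10}$$

**The MHR instance.** Use the exponential map with $\sigma=1/(4n)$, so that $n'\sigma\ge1/8$. By (8), condition (9) allows $K\asymp(\varepsilon\log n)^{-1/2}$. This can be taken to be a positive integer because $\varepsilon\le c/\log n$. Then (10) gives
$$m\gtrsim(\varepsilon\log n)^{-1/2}+n\Delta\,(\varepsilon\log n)^{-3/2}.$$
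Since $\mathcal R_1\subseteq\mathcal R_\alpha$, this proves the bound for the first term of $m^*$ for every $\alpha$, and for both terms when $\alpha\ge1/8$.

**Small $\alpha$.** Let $\alpha<1/8$, and use the Pareto map with $\beta=2\alpha+9C_1\varepsilon\le1/2$. For any $\sigma\in[\beta/(4n),1/8]$ we have $n'\sigma\ge\beta/8$, so (8) gives $\mathrm{OPT}\le9n'\sigma/\beta$. Hence (9) holds for $K=\lfloor\sqrt{\beta/(9C_1\varepsilon)}\rfloor\ge1$. Taking $\sigma=\beta/(4n)$ in (10) yields
$$m\gtrsim\frac{n\Delta}{\varepsilon^{3/2}\sqrt\beta}\asymp\frac{n\Delta}{\varepsilon^{3/2}\sqrt{\alpha+\varepsilon}}.$$

**The term $\Gamma$ for $\alpha=0$.** If $1/2<\Delta<7/8$, then $\Gamma\le8\varepsilon^{-2}$ and the last bound suffices. If $\Delta\ge7/8$, use the Pareto map with $\beta=9C_1\varepsilon$, $K=1$ and $\sigma=\max\{1-\Delta,\beta/(4n)\}$. The window lies in $[1-\Delta,\Delta]$, so $\mathcal I\lesssim\kappa^2\sigma\asymp\varepsilon^2\sigma$. By (7), $m\gtrsim1/(\varepsilon^2\sigma)\asymp\Gamma$. This proves part 3. ∎

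## F Proof of Corollary 5.5

For the upper bound, run Routine A on one distribution with $\tau=1$. The proofs in Appendices B and C apply unchanged and give $0\le S-\hat S\le20\varepsilon$ at the stated cost. Rescale $\varepsilon$.

For the lower bound, take one hard bidder with $p(u)=1-u$ and $\zeta=3\varepsilon$, and place one nonzero bit uniformly among $K\ge2$ cells. Distinct positions give distribution functions at uniform distance $3\varepsilon$, so a successful estimate identifies the position. By Lemma E.1, applied at $\omega=0$, the position is identified with probability at most $1/K+4\sqrt{m\mathcal I/K}$. Hence $m\gtrsim K/\mathcal I$.

Take $\sigma=d=1/4$ and choose $K$ as in Appendix E.3, with $D=4\Delta$. This gives $m\gtrsim\varepsilon^{-1}+\sqrt\Delta\,\varepsilon^{-3/2}$.

If $2\Delta-1\ge C\varepsilon$, take instead $K=2$, $\sigma=1/2$ and $d=(2\Delta-1)/4$. Then $\mathcal I\lesssim\varepsilon^2/(2\Delta-1)$, so $m\gtrsim(2\Delta-1)\varepsilon^{-2}$. For smaller $\Delta$, the last term of the corollary is $O(1/\varepsilon)$. ∎
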